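# Sample Complexity and Parallel Depth in the Predict-then-Optimize Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predict-then-optimize framework, a model predicts the costs of an optimization problem and is judged by the decisions it induces. How does the optimization problem affect the amount of data needed? Existing upper bounds multiply the dimension of the hypothesis class by the logarithm of the number of extreme points, while existing lower bounds contain no such factor.

We identify the correct factor for every feasible region, up to logarithms. It is the *comparison depth*, the parallel time needed to solve the problem using linear tests on the cost vector. For every 0/1 polytope of depth $D$, the minimax excess risk from $n$ samples, in the worst case over hypothesis classes of dimension $k$, is $\tilde\Theta(\min\{1,\sqrt{kD/n}\})$ once $k$ is at least logarithmic. A scale-sensitive depth determines the worst-case generalization error for every compact convex set and every oracle. In particular, good generalization for all classes forces the existence of a fast parallel comparison algorithm. For linearly parametrized classes we prove a second characterization, in terms of multi-parametric complexity. For shortest paths in acyclic networks with $V$ nodes, the factor drops from $V$ to $\log^2V$. For minimum cuts, a factor of $V$ is unavoidable.

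## 1. Introduction

A routing service forecasts travel times from weather and traffic data and then computes a shortest path. Its forecasts matter only through the routes they produce. The Smart Predict-then-Optimize (SPO) loss of Elmachtoub and Grigas (2022) captures this by charging a prediction the excess cost of the resulting decision. The solver is then part of the statistical model, and one would like to know how much additional data it requires.

El Balghiti et al. (2019) began the study of this question. Their bound, as sharpened by Hu et al. (2022), gives generalization error $O(\sqrt{k\log|\mathfrak S|/n})$. Here $k$ is the dimension of the hypothesis class and $\mathfrak S$ is the set of extreme points of the feasible region. In combinatorial problems, $\log|\mathfrak S|$ typically grows polynomially with the size of the instance. Shortest paths in a complete acyclic network and minimum cuts in a complete graph both have $2^{\Theta(V)}$ solutions, so this bound treats them alike.

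We show that they are very different, and that the difference is computational. Consider algorithms that learn about the predicted cost vector through rounds of linear tests, where a round of $U$ tests costs $\log(2U)$. The least total cost of solving the problem is its comparison depth. A standard counting argument shows that small depth implies good generalization. Our main contribution is the converse, which holds for each feasible region separately.

Theorem 1 determines the worst-case generalization error, up to logarithmic factors, for every compact convex set, oracle, and set of costs. It needs no margin, curvature, or noise assumption. Corollary 1 shows that all classes of finite dimension are learnable, uniformly in the class, exactly when the depth is finite at every accuracy. Theorem 2 gives the minimax excess risk over all learning algorithms for every 0/1 polytope. These results rest on a dichotomy (Theorem 3). Either two sets can be told apart in few rounds, or an exponentially long sequence alternates between them while crossing every hyperplane only polynomially often.

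The hard classes obtained in this way need not be linear. We therefore also determine the minimax risk for linearly parametrized classes over every 0/1 polytope (Theorem 4). It is governed by the number of optimal faces that appear on low-dimensional affine families of costs. Section 5 evaluates these quantities for standard problems.

### 1.1. Relation to Previous Work

The closest results are those of El Balghiti et al. (2019) and Hu et al. (2022). The latter introduce the notion of dimension used here. They also prove a lower bound in terms of the Natarajan dimension, which leaves the factor $\log|\mathfrak S|$ unresolved. Other guarantees rely on margins (El Balghiti et al. 2019), modified losses or smoothed policies (Huang and Gupta 2024, Aubin-Frankowski et al. 2024), or a decision-relevant subspace of costs (Ye et al. 2026).

Upper bounds on VC dimension in terms of computation go back to Goldberg and Jerrum (1995); see Alonso and Montaña (2007) for parallel time. Our Lemma 1 is the layer-by-layer count of Bartlett et al. (1998), and we claim no novelty for it. Lower bounds in this literature, such as those of Bartlett et al. (2019), construct particular hard networks. To our knowledge, a converse that applies to an arbitrary given map is new.

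Carstensen (1983), Mulmuley and Shah (2001), and Gajjar and Radhakrishnan (2019) count optimal solutions along lines of cost vectors. Mulmuley (1999) showed that large counts rule out fast parallel algorithms. Theorem 3 is a converse to this principle for linear tests, with lines replaced by paths of low crossing number in the sense of Chazelle and Welzl (1989).

The proof of Theorem 3 uses several known devices. Lemma 2 is an entropy-increment argument, as in Raghavendra and Tan (2012). The moment estimate follows the pattern of Khasminskii's lemma, and the union bound is a sample compression argument (Littlestone and Warmuth 1986). The passage from average-case to exact algorithms follows Moran and Yehudayoff (2016) and Bressan et al. (2024). The new ingredients are a schedule of accuracies and a random binary tree that converts failure of the algorithm into a low-crossing sequence.

## 2. Predict-then-Optimize Framework

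Let $S\subseteq\mathbb R^d$ be compact and convex, and fix an oracle $w^*(u)\in\arg\min_{w\in S}u^Tw$. The SPO loss of a prediction $u$ under the realized cost $c$ is
$$\ell(u,c):=c^Tw^*(u)-c^Tw^*(c).$$
Let $\omega_S(c):=\max_{w\in S}c^Tw-\min_{w\in S}c^Tw$. Realized costs lie in a set $\mathcal C$, normalized so that $\sup_{c\in\mathcal C}\omega_S(c)=1$. Hence $\ell\in[0,1]$.

We observe $n\ge2$ independent draws $(x_i,c_i)$ from a distribution $\mathcal D$ on $\mathcal X\times\mathcal C$. A hypothesis class $\mathcal H$ consists of maps $f:\mathcal X\to\mathbb R^d$. The expected and empirical risks are
$$R(f):=\mathbb E\,\ell(f(x),c),\qquad \hat R(f):=\frac1n\sum_{i=1}^n\ell(f(x_i),c_i).$$
A learner may be randomized and may output any policy $\pi:\mathcal X\to S$, whose risk is $\mathbb E[c^T\pi(x)-c^Tw^*(c)]$. We make the customary measurability assumptions. All our lower bounds use finitely supported distributions.

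In the **combinatorial setting**, $S$ is the convex hull of at least two points of $\{0,1\}^d$, the oracle returns the lexicographically smallest optimal vertex, and $\mathcal C=\{c:\omega_S(c)\le1\}$.

### 2.1. Other Notation

Logarithms are to base two, and $L:=\log(2dn)$. The symbols $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants only. A *test* is a function $g(u)=\mathbf 1\{a^Tu\le b\}$ on $\mathbb R^d$. It *separates* two points if it takes different values on them. Any $m$ tests produce at most $\sum_{i\le d}\binom mi\le(m+1)^d$ answer vectors on $\mathbb R^d$.

### 2.2. Dimension and Generalization Bounds

**Definition 1 (Hu et al. 2022).** The VC-linear-subgraph dimension $\dim\mathcal H$ is the largest $m$ for which there are features $x_i$ and tests $g_i$ with $\{(g_i(f(x_i)))_{i\le m}:f\in\mathcal H\}=\{0,1\}^m$.

The class $\mathcal H_{\rm lin}=\{x\mapsto Bx:B\in\mathbb R^{d\times p}\}$ has dimension at most $dp$. Regression trees and ReLU networks of fixed size also have finite dimension. We study the following two quantities:
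$$\mathrm{Gap}(n,k):=\sup_{\dim\mathcal H\le k}\ \sup_{\mathcal D}\ \mathbb E\sup_{f\in\mathcal H}\big(R(f)-\hat R(f)\big),$$
$$\mathrm{Exc}(n,k):=\sup_{\dim\mathcal H\le k}\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big(\mathbb E R(\hat\pi)-\inf_{f\in\mathcal H}R(f)\Big).$$
The feature space may vary with $\mathcal H$, while $S$, $w^*$, and $\mathcal C$ are fixed. We use two standard facts.

**Fact 1 (Bartlett and Mendelson 2002; Massart's lemma).** Let $\mathfrak R$ be the Rademacher complexity of the loss class. Both $\mathbb E\sup_f(R(f)-\hat R(f))$ and the expected excess risk of empirical risk minimization are at most $2\mathfrak R$. With probability $1-\delta$, all $f\in\mathcal H$ satisfy $R(f)\le\hat R(f)+2\mathfrak R+\sqrt{\ln(1/\delta)/(2n)}$. A set of $N$ vectors in $[-\beta,\beta]^n$ has Rademacher average at most $\beta\min\{1,\sqrt{2\ln N/n}\}$.

**Fact 2 (Assouad's lemma; see Devroye and Lugosi 1995).** Consider binary classification on a domain of $m\le n$ points. For every randomized learner there is a distribution under which its expected error exceeds that of the best labeling by $\gtrsim\sqrt{m/n}$.

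## 3. Generalization Bounds Based on Comparison Depth

**Definition 2 (Comparison Depth).** A *comparison algorithm* with profile $(U_1,\dots,U_T)$, where $U_r\ge1$, works in $T\ge0$ rounds. In round $r$ it applies $U_r$ tests to its input $u\in\mathbb R^d$, chosen as a function of the answers from earlier rounds. Its output is a function of the *transcript* of all answers. The *depth* of the profile is $\sum_r\log(2U_r)$.

Let $D(S)$ be the least depth of an algorithm that outputs $w^*(u)$ for every $u$. Let $D_\varepsilon$ be the least depth of a profile with the following property: for each $c\in\mathcal C$, some algorithm with that profile outputs $\ell(u,c)$ to within $\varepsilon$ for every $u$. Either quantity is infinite if no such profile exists.

Clearly $D_\varepsilon\le D(S)$. The charge $\log(2U)$ is the usual parallel time for reading and combining $U$ bits. Choosing the tests is free, so the model is nonuniform. Define
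$$\Psi(n,k):=\sup_{0<\varepsilon\le1}\ \varepsilon\min\Big\{1,\sqrt{kD_\varepsilon/n}\Big\}.$$

**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following hold for every $S$, $w^*$, and $\mathcal C$.*

*(a) If $k\ge1$ and $\dim\mathcal H\le k$, then with probability at least $1-\delta$, all $f\in\mathcal H$ satisfy*
$$R(f)\le\hat R(f)+C_1\Psi(n,k)\log^{3/2}(2n)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*(b) If $k\ge C_0\min\{d,L\}$, then*
$$\frac{\Psi(n,k)}{L}\ \lesssim\ \mathrm{Gap}(n,k)\ \lesssim\ \Psi(n,k)\log^{3/2}(2n).$$

**Corollary 1.** *Suppose that $\mathcal C=-\mathcal C$. If $D_\varepsilon<\infty$ for all $\varepsilon>0$, then $\mathrm{Exc}(n,k)\to0$ as $n\to\infty$ for every $k$. If $D_\varepsilon=\infty$ for some $\varepsilon$, then $\mathrm{Exc}(n,k)\ge\varepsilon/2$ for all $n$ and all $k\ge C_0d$.*

**Theorem 2.** *In the combinatorial setting, if $k\ge C_0\min\{d,L\}$, then*
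$$\min\Big\{1,\frac1L\sqrt{\frac{kD(S)}n}\Big\}\ \lesssim\ \mathrm{Exc}(n,k)\ \lesssim\ \min\Big\{1,\sqrt{\frac{kD(S)\log(2n)}n}\Big\}.$$
*Empirical risk minimization attains the upper bound, for every $k$.*

Thus the sample complexity is $\tilde\Theta(kD(S)/\varepsilon^2)$. A family of combinatorial problems inflates the worst-case sample complexity by only a polylogarithmic factor if and only if it can be solved in polylogarithmically many rounds of quasi-polynomially many tests.

The rest of this section develops the main argument. Appendix A deduces the three statements from it. The upper bounds come from the following count.

**Lemma 1.** *Let $\dim\mathcal H\le k$. Run $n$ algorithms with a common profile of depth $\Delta$ on the inputs $f(x_1),\dots,f(x_n)$. As $f$ ranges over $\mathcal H$, at most $(2n)^{k\Delta}$ joint transcripts occur.*

*Proof.* Given the earlier answers, round $r$ evaluates $nU_r$ fixed feature-test pairs. By Sauer's lemma it has at most $(nU_r+1)^k\le(2nU_r)^k$ outcomes. Multiply over the rounds, of which there are at most $\Delta$. ∎

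### 3.1. A Dichotomy for Comparison Algorithms

**Theorem 3.** *For each $d$ and each power of two $T\ge8$, there is a profile with $T$ rounds and depth $O(T\log(dT))$ with the following property. Any disjoint sets $A_0,A_1\subseteq\mathbb R^d$ satisfy at least one of these alternatives.*

*(A) Some algorithm with this profile outputs $0$ on $A_0$ and $1$ on $A_1$.*

*(B) There are pairs $(u_j^0,u_j^1)\in A_0\times A_1$, for $0\le j<2^{T-3}$, such that every test separates $u_j^0$ from $u_j^1$ for at most $3d$ indices $j$, and separates $u_j^0$ from $u_{j+1}^0$ for at most $64d(T+1)^2$ indices $j$.*

No regularity of $A_0$ or $A_1$ is assumed. We first show that a single round can make every test nearly predictable.

**Lemma 2.** *Let $u$ have a finitely supported distribution on $\mathbb R^d$, and let $0<\eta<1$. There is a list of at most $(d/\eta)^2$ tests, with answer vector $Z$, that has the following property. If $u'$ is a conditionally independent copy of $u$ given $Z$, then every test separates $u$ from $u'$ with probability at most $\eta$.*

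*Proof.* Start with the empty list, and append a violating test $g$ as long as one exists. With $\xi=\mathbb P(g(u)=1\mid Z)$, violation means that $\mathbb E[2\xi(1-\xi)]>\eta$. The binary entropy of $\xi$ is at least $4\xi(1-\xi)$, so each step raises the entropy $H(Z)$ by more than $2\eta$. After $m$ steps,
$$2\eta m\le H(Z)\le d\log(m+1)\le2d\sqrt m .$$
Hence $m\le(d/\eta)^2$. ∎

We need the separation probability to decay exponentially over *every* window of rounds. Exponentially small $\eta$ in each round would achieve this, at depth of order $T^2$. Instead we use high accuracy rarely, at dyadically spaced times.

*Proof of Theorem 3.* Let $q(r)$ be the largest power of two dividing $r$. For $1\le r\le T$, set
$$\eta_r:=16^{-q(r)},\qquad W_r:=(d/\eta_r)^2 .$$
Since $\sum_{r\le T}q(r)=T(1+\frac12\log T)$, the profile $(W_r)$ has depth $\Delta=O(T\log(dT))$.

**Step 1: An algorithm for each distribution.** Let $u\sim\mu$, where $\mu$ is finitely supported on $A_0\cup A_1$. Let $Z_t$ be the transcript after $t$ rounds, and let $\mu_z$ be the law of $u$ given a transcript $z$. In round $r$, apply the tests that Lemma 2 provides for $\mu_{Z_{r-1}}$ and $\eta_r$, padded to $W_r$ tests. At the end, output the index of whichever set $A_0,A_1$ is more likely under $\mu_{Z_T}$. On transcripts of probability zero, act arbitrarily.

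For a test $g$, let $s_g(z)$ be the probability that $g$ separates two independent draws from $\mu_z$. By construction, $\mathbb E[s_g(Z_r)\mid Z_{r-1}]\le\eta_r$. By concavity of $2\xi(1-\xi)$, the sequence $s_g(Z_t)$ is a supermartingale. Any $j$ consecutive positive integers include an $r$ with $q(r)>j/2$. Therefore
$$\mathbb E[s_g(Z_{t+j})\mid Z_t]\le4^{-j}\qquad(0\le t\le t+j\le T).\tag{1}$$

In Steps 2–4 we assume that for some $\mu$ this algorithm errs with probability greater than $1/4$, and we prove (B).

**Step 2: A random tree.** Put $h:=T+1$ and $Z_h:=u$. Label a complete binary tree of height $h$ as follows. The root gets the empty transcript. The two children of a level-$t$ vertex labeled $z$ get independent draws from the law of $Z_{t+1}$ given $Z_t=z$. The leaves are thus labeled by points, which we order from left to right.

Fix a test $g$. For a vertex $v$, let $X_v$ count the pairs of consecutive leaves below $v$ that $g$ separates. Consecutive pairs correspond bijectively to internal vertices, through their lowest common ancestor. Given that this ancestor has label $z$, the two leaves are independent draws from $\mu_z$. So (1) gives
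$$\mathbb E[X_v\mid\text{label of }v]\le\sum_{j\ge0}2^j4^{-j}=2.\tag{2}$$
With $\lambda:=1/(16h)$, we claim that
$$\mathbb E[e^{\lambda X_v}\mid\text{label of }v]\le e^{4\lambda}.\tag{3}$$
This is trivial at a leaf, and we proceed by induction toward the root. Let $I_i$ indicate that $g$ separates leaves $i$ and $i+1$ below $v$. Telescoping gives
$$e^{\lambda X_v}-1=(e^\lambda-1)\sum_iI_i\exp\Big(\lambda\sum_{j>i}I_j\Big).$$
For the $i$th term, condition on the labels of the first $i+1$ leaves and all their ancestors. This fixes $I_i$. The remaining leaves form at most $h$ complete subtrees, hanging to the right of the path to leaf $i+1$. These subtrees are conditionally independent and are generated by the original rule. A subtree rooted at $v'$ contributes at most $X_{v'}+1$ to $\sum_{j>i}I_j$.

By induction, the exponential factor has conditional mean at most $e^{5\lambda h}<1.4$. Using (2) and $e^\lambda-1\le1.1\lambda$, the left side of (3) is at most $1+3.08\lambda\le e^{4\lambda}$.

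**Step 3: All tests at once.** A *description* is a list of $d+1$ leaf positions, with repetition allowed, together with signs $y_i$. There are $2^{(h+1)(d+1)}$ descriptions. Given the points $u_i$ at these positions, the description defines the test whose coefficients $(a,b)$ have minimum Euclidean norm subject to $y_i(b-a^Tu_i)\ge1$. If this system is infeasible, it defines a constant test.

Every test agrees on all the leaves with a described test. Indeed, the test assigns signs to the leaves, and the corresponding system over all leaves is feasible. Its minimum-norm solution is a nonnegative combination of active constraint normals. By Carathéodory's theorem $d+1$ of them suffice, and the solution is then also optimal for those constraints alone.

Fix a description and condition on the labels along its $d+1$ root-to-leaf paths. This fixes its test. At most $(d+1)h$ internal vertices lie on the paths, and at most $(d+1)h$ conditionally independent subtrees hang from them. By (3),
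$$\mathbb E\,e^{\lambda X_{\rm root}}\le e^{5\lambda(d+1)h}=e^{5(d+1)/16}.$$
By Markov's inequality and a union bound, the probability that some test separates more than $64dh^2$ consecutive pairs is at most
$$2^{(h+1)(d+1)}e^{5(d+1)/16-4dh}\le e^{-2dh}<0.01 .$$

Next consider the $2^T$ pairs of sibling leaves. For a fixed description, condition also on all labels at levels up to $T-1$. At most $d+1$ sibling pairs meet the paths. The others are conditionally independent, and each is separated with probability at most $\eta_T=16^{-T}$. The probability that at least $d+1$ of them are separated is at most $(2^T16^{-T})^{d+1}$. Summing over descriptions gives $2^{(2-2T)(d+1)}<0.01$. Outside this event, every test separates at most $2d+1\le3d$ sibling pairs.

**Step 4: Extracting the sequence.** Let $\xi=\mu_{Z_T}(A_1)$. A sibling pair has one point in each of $A_0$ and $A_1$ with probability
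$$\mathbb E[2\xi(1-\xi)]\ge\mathbb E\min\{\xi,1-\xi\}>1/4 .$$
So with probability at least $1/8$, at least $2^{T-3}$ sibling pairs are of this kind. Some outcome has this property and avoids both bad events of Step 3. List $2^{T-3}$ such pairs from left to right. Passing to a subsequence cannot increase the number of times a test changes value, so (B) holds.

**Step 5: From distributions to finite sets.** Suppose now that for every finitely supported $\mu$, the algorithm of Step 1 errs with probability at most $1/4$. Fix a finite set $Y\subseteq A_0\cup A_1$. By the minimax theorem, there is a finitely supported distribution over algorithms with profile $(W_r)$ that errs with probability at most $1/4$ at each point of $Y$.

For $u\in Y$, let $E_u$ be the set of algorithms in its support that err at $u$. Any $M$ algorithms have at most $\prod_r(MW_r+1)^d\le(2^\Delta M^T)^d$ joint transcripts on $\mathbb R^d$. Their errors at $u$ are determined by the joint transcript and by which set contains $u$. If the sets $E_u$ shatter $M$ algorithms, then $2^M\le2(2^\Delta M^T)^d$. This set system therefore has VC dimension $O(dT\log(dT))$.

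By the Vapnik–Chervonenkis uniform convergence theorem, there is a list of $M_0$ algorithms of which at most a $3/8$ fraction err at any $u\in Y$. Here $M_0\le(dT)^{O(1)}$ depends only on $d$ and $T$. Running them in parallel and taking the majority gives an algorithm with profile $(M_0W_r)$ that is correct on $Y$.

**Step 6: From finite sets to all inputs.** A *hemispace* is a convex set with convex complement. The indicators of hemispaces form a closed, hence compact, subset of $\{0,1\}^{\mathbb R^d}$, because convexity is a condition on triples of points. They include all tests.

An algorithm with profile $(M_0W_r)$ and hemispace queries consists of finitely many hemispaces and a finite output table. Such algorithms form a compact space, in which correctness at a given point is a closed condition. By Step 5 and the finite intersection property, one of them is correct on all of $A_0\cup A_1$.

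Finally, membership in a hemispace is determined by $2d$ fixed tests. If the hemispace and its complement are both nonempty, separate them weakly by a hyperplane. Each open side then lies entirely in one of the two sets. Two tests locate the input relative to the hyperplane, and we recurse inside the hyperplane. Thus (A) holds with the profile $(2dM_0W_r)$, whose depth is $O(T\log(dT))$. ∎

### 3.2. Connecting to Shattering

Say that $\mathcal H$ *shatters* $x_1,\dots,x_m$ with respect to $(A_0,A_1)$ if for each $\sigma\in\{0,1\}^m$, some $f\in\mathcal H$ has $f(x_i)\in A_{\sigma_i}$ for all $i$.

**Lemma 3.** *There is $\kappa=O(\min\{d,\log(dT)\})$ such that, if (B) holds and $k\ge\kappa$, some finite class of dimension at most $k$ shatters $(T-3)\lfloor k/\kappa\rfloor$ points with respect to $(A_0,A_1)$.*

*Proof.* On the features $i=1,\dots,T-3$, define $f_j(i):=u_j^{\sigma}$, where $\sigma$ is the $i$th binary digit of $j$. The class $\{f_j\}$ shatters these features.

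Take $s$ feature-test pairs. For all but $3ds$ indices $j$, the answers on $f_j$ equal the answers of the same tests on $u_j^0$. Along the sequence $(u_j^0)$, the answer vector changes at most $64d(T+1)^2s$ times. If all $2^s$ answer vectors occur, then
$$2^s\le3ds+\min\Big\{64d(T+1)^2s+1,\ \sum_{i\le d}\binom si\Big\}.$$
This bounds $s$ by some $\kappa=O(\min\{d,\log(dT)\})$. Now take the product of $\lfloor k/\kappa\rfloor$ copies of the class on disjoint feature sets. Its dimension is at most the sum of their dimensions. ∎

**Proposition 1.** *Let $\mathcal A$ be a nonempty family of pairs of disjoint nonempty subsets of $\mathbb R^d$, and let $k\ge C_0\min\{d,L\}$. Then some class of dimension at most $k$ shatters $m$ points, $2\le m\le n$, with respect to some pair in $\mathcal A$, and one of the following holds:*

1. *$m=n$;*
2. *every pair in $\mathcal A$ satisfies (A) for a common $T\le5n$, and $m\gtrsim kT/L$.*

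*Proof.* Choose $C_0\ge2$ so that $k\ge\kappa$ whenever $T\le5n$, and so that $C_0d\ge\kappa$ for every $T$. Let $T^*\le5n$ be the least power of two that is at least $\max\{8,n+3\}$. If some pair fails (A) at $T^*$, then Lemma 3 gives $n$ shattered points.

Otherwise, let $T\ge8$ be the least power of two at which all pairs satisfy (A). If $T>8$, some pair satisfies (B) at $T/2$. Lemma 3 then gives $(T/2-3)\lfloor k/\kappa\rfloor\gtrsim kT/L$ shattered points. If $T=8$, take any pair and one point from each of its sets. The $2^k$ maps from $k$ features to these two points form a class of dimension at most $k$ that shatters $k$ points. In either case, keep at most $n$ of the points. ∎

**Remark 1 (Nonlinear Objectives).** The proof of Theorem 1 uses only that $\ell$ takes values in $[0,1]$ and that some $\ell(\cdot,c)$ varies by more than $1/2$. The theorem therefore applies equally to nonlinear objectives and to heuristic solvers.

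## 4. Generalization Bounds for Linear Classes

A *linear class with $k$ parameters* has the form $\{x\mapsto a(x)+\Phi(x)\theta:\theta\in\mathbb R^k\}$, for fixed maps $a$ and $\Phi$. This covers $\mathcal H_{\rm lin}$ as well as models that share weights across the arcs of a network. Define $\mathrm{Exc}_{\rm lin}(n,k)$ like $\mathrm{Exc}(n,k)$, with the outer supremum restricted to these classes.

**Definition 3 (Parametric Exponent).** For a polytope $S$, let $F_j$ be the largest number of distinct optimal faces of $S$ over a family of costs $\{a+\Phi\theta:\theta\in\mathbb R^j\}$. Set
$$\alpha_k(S):=\max_{1\le j\le k}\frac{\log F_j}{j}.$$

Up to a constant factor, $F_1$ is the classical parametric complexity of $S$.

**Theorem 4.** *In the combinatorial setting, for all $k\ge1$,*
$$\min\Big\{1,\sqrt{\frac{k\,\alpha_k(S)}{n\log(2dk)}}\Big\}\ \lesssim\ \mathrm{Exc}_{\rm lin}(n,k)\ \lesssim\ \min\Big\{1,\sqrt{\frac{k\,\alpha_k(S)\log^2(2k)+k\log n}{n}}\Big\}.$$

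A single instance has at most $F_k$ decisions, and substituting $F_k$ for $|\mathfrak S|$ in the usual argument gives only $k^2\alpha_k$. The next lemma removes the extra factor of $k$, up to logarithms. It shows that many instances sharing the same parameters are hardly more complex than one.

**Lemma 4.** *Let $S$ be a polytope with at least two vertices and the lexicographic oracle. Let $u_1,\dots,u_n:\mathbb R^k\to\mathbb R^d$ be affine. Then the number of tuples $(w^*(u_i(\theta)))_{i\le n}$ is at most $n^k\,2^{O(k\alpha_k(S)\log^2(2k))}$.*

The proofs are in Appendix B.

## 5. Applications to Polyhedral and Convex Sets

### 5.1. Polyhedral Sets

Throughout this subsection the oracle is lexicographic. One test decides which of two vertices it prefers. Comparing all pairs in one round gives $D(S)\le2\log|\mathfrak S|$, which recovers the known dependence on extreme points. Lines give lower bounds.

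**Proposition 2.** *If $w^*$ takes $N$ values along some line, then $D(S)\ge\log N$ and $\alpha_k(S)\ge\log N$.*

*Proof.* A round of $U$ tests cuts an interval into at most $U+1\le2U$ intervals, so $N\le2^{D(S)}$. Also $F_1\ge N$. ∎

**Example 1 (Shortest Paths).** Let $S$ be the path polytope of a simple acyclic network with $V$ nodes. After round $r$, maintain the best path with at most $2^r$ arcs between each pair of nodes. It is one of at most $V$ concatenations of paths known from the previous round. So $\lceil\log V\rceil$ rounds of $V^4$ tests suffice, and $D(S)=O(\log^2V)$. Every class of dimension $k$ therefore has expected generalization error
$$O\Big(\log V\sqrt{k\log(2n)/n}\Big).$$
On the complete acyclic network, the bound based on extreme points is $O(\sqrt{kV/n})$. The depth estimate is tight: some networks, even planar ones, have $V^{\Omega(\log V)}$ uniquely optimal paths along a line (Gajjar and Radhakrishnan 2019, Theorem 1).

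**Example 2 (Spanning Trees, Selection, and Ranking).** A vertex is optimal exactly when no neighbor is preferred to it, so one test per edge direction determines $w^*$. The edges of matroid base polytopes and of the permutahedron are parallel to vectors $e_i-e_j$. Hence $D(S)\le2\log d$, however many vertices there are.

**Example 3 (Quadratic Binary Problems and Cuts).** Let $S=\mathrm{conv}\{yy^T:y\in\{0,1\}^V\}$ and put $z(y)=\sum_i2^{i-1}y_i$. The objective $z(y)^2-2\theta z(y)$ is linear in $yy^T$, and every vertex is uniquely optimal for some $\theta$. Hence $D(S)=\Theta(V)$ and $\alpha_k(S)\ge V$.

Similarly, some networks with $V$ nodes have $2^{\Omega(V)}$ minimum $s$–$t$ cut breakpoints along a line of capacities (Carstensen 1983, Mulmuley 1999). In both problems the sample complexity is $\tilde\Theta(kV/\varepsilon^2)$, and linear classes already attain it.

### 5.2. General Convex Sets

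**Example 4 (Strongly Convex Sets).** Let $S$ be $\bar\mu$-strongly convex in the Euclidean norm, and let $\rho=\sup_{c\in\mathcal C}\|c\|_2$. Theorems 3(a) and 7 of El Balghiti et al. (2019) give
$$\|w^*(u)-w^*(u')\|_2\le\frac{\|u-u'\|_2}{\bar\mu\min\{\|u\|_2,\|u'\|_2\}}.$$
One round of $O(d^2)$ tests detects $u=0$ or finds a coordinate of largest magnitude and its sign. A second round of $O(d/\tau)$ tests locates $u/\|u\|_\infty$ to within $\tau\le1$ in each coordinate. This determines the loss to within $\rho\tau\sqrt d/\bar\mu$. Hence $D_\varepsilon\lesssim\log(2d+\rho/(\bar\mu\varepsilon))$. For $\mathcal H_{\rm lin}$, Theorem 1 gives error $\tilde O(\sqrt{dp/n})$ for the SPO loss itself, with no margin.

**Example 5 (Infinite Depth).** For each $m$, choose angles $t_{m,i}$ for $i\le m$ and $s_{m,\sigma}$ for $\sigma\in\{0,1\}^m$, so that the sums $\phi=s_{m,\sigma}+t_{m,i}$ are distinct points of $(2^{-m-1},2^{-m})$. Let $S\subset\mathbb R^3$ be the closed convex hull of all the points $(\cos\phi,\sin\phi,\sigma_i)$, and let $\mathcal C=\{\pm e_3\}$. Each of these points is the unique optimum for the cost $-(\cos\phi,\sin\phi,0)$.

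Let $x_i=(\cos t_{m,i},\sin t_{m,i})$. Let $B_\sigma$ be the negative of the rotation by $s_{m,\sigma}$, with a zero row appended. The third coordinate of $w^*(B_\sigma x_i)$ is then $\sigma_i$. So $\mathcal H_{\rm lin}$ with $d=3$ and $p=2$ realizes all labelings of arbitrarily large sets and is not learnable. By Corollary 1, some $D_\varepsilon$ is infinite.

This example also shows that Corollary 3 of El Balghiti et al. (2019), stated for all compact convex sets, needs an additional hypothesis. Its proof assumes that rounding decisions to a grid cannot raise the Natarajan dimension, but merging labels can raise it. Their polyhedral and margin bounds do not use that step.

## 6. Conclusions and Future Directions

Up to logarithmic factors, the worst-case statistical cost of placing a solver after a predictor is the solver's comparison depth. For linear predictors over 0/1 polytopes, it is the parametric exponent. Parallel algorithms and parametric lower bounds thus translate directly into statements about data requirements.

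Our lower bounds fix the feasible region and take the worst class of a given size. A particular class, such as $\mathcal H_{\rm lin}$, may be easier. Outside the combinatorial setting we have determined the generalization error and the boundary of learnability, but not the best rate for unrestricted learners. It also remains to remove the logarithmic factors, to determine the depth of the assignment problem, and to find efficient training methods that attain these rates.

## References

Alonso CL, Montaña JL (2007) Vapnik–Chervonenkis dimension of parallel arithmetic computations. *ALT*.

Aubin-Frankowski PC, De Castro Y, Parmentier A, Rudi A (2024) Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200.

Bartlett PL, Harvey N, Liaw C, Mehrabian A (2019) Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

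Bartlett PL, Maiorov V, Meir R (1998) Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.

Bartlett PL, Mendelson S (2002) Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR* 3.

Bressan M, Cesa-Bianchi N, Esposito E, Mansour Y, Moran S, Thiessen M (2024) A theory of interpretable approximations. *COLT*.

Carstensen PJ (1983) Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26.

Chazelle B, Welzl E (1989) Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4.

Devroye L, Lugosi G (1995) Lower bounds in pattern recognition and learning. *Pattern Recognition* 28.

El Balghiti O, Elmachtoub AN, Grigas P, Tewari A (2019) Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488. Numbering follows the extended version.

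Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize". *Management Science* 68.

Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. *FOCS*; arXiv:1811.05115.

Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Science* 68.

Huang M, Gupta V (2024) Decision-focused learning with directional gradients. arXiv:2402.03256.

Littlestone N, Warmuth M (1986) Relating data compression and learnability. Manuscript.

Moran S, Yehudayoff A (2016) Sample compression schemes for VC classes. *Journal of the ACM* 63.

Mulmuley K (1999) Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* 28.

Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63.

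Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Ye Y, Amin S, Ozdaglar A (2026) Learning decision-sufficient representations for linear optimization. arXiv:2603.18551.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

Some $c\in\mathcal C$ has $\ell(-c,c)-\ell(c,c)=\omega_S(c)>1/2$. Thus $D_{1/4}\ge1$, and
$$\Psi:=\Psi(n,k)\ge\frac1{4\sqrt n}.\tag{4}$$

**Upper bounds.** Let $\varepsilon_j=2^{-j}$. Let $J$ be the largest $j\le\lceil\log(4\sqrt n)\rceil$ with $D_{\varepsilon_j}<\infty$; it exists because $D_1=0$. Then $\varepsilon_J\le2\Psi$, either by (4) or because $D_{\varepsilon_{J+1}}=\infty$.

Fix a sample. For $1\le j\le J$, let $y^j(f)\in\mathbb R^n$ list the outputs of the accuracy-$\varepsilon_j$ algorithms for the costs $c_i$ on the inputs $f(x_i)$. Set $y^0(f)=0$. The increment $y^j(f)-y^{j-1}(f)$ has entries of size at most $3\varepsilon_j$. By Lemma 1 and the monotonicity of $D_\varepsilon$, it takes at most $(2n)^{2kD_{\varepsilon_j}}$ values. By Fact 1, its Rademacher average is $O(\Psi\sqrt{\log(2n)})$.

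The loss vector is within $\varepsilon_J$ of $y^J(f)$ in each entry. Summing over $j$ gives $\mathfrak R\lesssim\Psi\log^{3/2}(2n)$. Fact 1 now yields part (a) and the upper bound in part (b).

**Lower bound.** By (4), it suffices to treat $\varepsilon\ge1/(4\sqrt n)$ with $D_\varepsilon>0$. Let $\mathcal A$ consist of the pairs
$$\big(\{u:\ell(u,c)\le j\varepsilon\},\ \{u:\ell(u,c)\ge(j+1)\varepsilon\}\big),\qquad c\in\mathcal C,\quad j\in\mathbb Z,\quad0\le j<1/\varepsilon,\tag{5}$$
in which both sets are nonempty. Two inputs whose losses under $c$ differ by at least $2\varepsilon$ lie on opposite sides of one of the pairs for $c$. In particular, $D_\varepsilon>0$ implies that $\mathcal A$ is nonempty.

Suppose that all pairs satisfy (A) for some $T$. For each $c$, run its at most $\lceil1/\varepsilon\rceil$ algorithms in parallel. The transcript confines the loss to an interval of length $2\varepsilon$, and we output the midpoint. Hence
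$$D_\varepsilon\lesssim T\log(dT/\varepsilon).\tag{6}$$
For $T\le5n$ this is $O(TL)$. By Proposition 1, some class of dimension at most $k$ shatters $m\gtrsim\min\{n,kD_\varepsilon/L^2\}$ points with respect to a pair (5), where $2\le m\le n$.

Let $\mathcal D$ be uniform on the corresponding $(x_i,c)$, and let $N_i$ count the appearances of $x_i$ in the sample. The weights $1/m-N_i/n$ sum to zero, so
$$R(f)-\hat R(f)=\sum_i\Big(\frac1m-\frac{N_i}n\Big)\Big(\ell(f(x_i),c)-(j+\tfrac12)\varepsilon\Big).$$
By shattering, the supremum over $f$ is at least $\frac\varepsilon2\sum_i|1/m-N_i/n|$.

Each $N_i$ is binomial with variance $v\ge n/(2m)\ge1/2$. Its fourth central moment is at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|N_i-n/m|\ge\sqrt{v/5}$. Therefore
$$\mathrm{Gap}(n,k)\gtrsim\varepsilon\sqrt{m/n}\gtrsim\frac\varepsilon L\min\Big\{1,\sqrt{kD_\varepsilon/n}\Big\}.$$
Take the supremum over $\varepsilon$. ∎

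### A.2. Proof of Corollary 1

Lemma 1 and Fact 1 give $\mathfrak R\le\varepsilon+O(\sqrt{kD_\varepsilon\log(2n)/n})$ for every $\varepsilon$. This proves the first claim.

Suppose that $D_\varepsilon=\infty$. The derivation of (6) holds for every $\varepsilon$, so for every $T$ some pair (5) fails (A). By Lemma 3, classes of dimension at most $C_0d$ shatter arbitrarily many points $x_1,\dots,x_m$ with respect to such pairs.

Draw independent uniform signs $\sigma_i$, and let $\mathcal D$ be uniform on the pairs $(x_i,\sigma_ic)$. Put $\zeta(w)=c^Tw-c^Tw^*(c)-(j+\frac12)\varepsilon$, which lies in $[-1,1]$ on $S$. Up to a term independent of $\pi$, the risk of a policy $\pi$ is $\frac1m\sum_i\sigma_i\zeta(\pi(x_i))$. Some member of the class makes this at most $-\varepsilon/2$. For any learner its expectation is at least $-n/m$, since the signs at unseen points remain uniform. Let $m\to\infty$. ∎

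### A.3. Proof of Theorem 2

The upper bound follows from Lemma 1 and Fact 1.

For the lower bound, let $\mathcal A$ consist of the pairs $(\{u:w^*_l(u)=0\},\{u:w^*_l(u)=1\})$, over the coordinates $l$ that are not constant on $S$. If all of them satisfy (A) for some $T\le5n$, then running their algorithms in parallel shows that $D(S)\lesssim TL$. Proposition 1 therefore gives a coordinate $l$ and a class of dimension at most $k$ that shatters $m\gtrsim\min\{n,kD(S)/L^2\}$ points with respect to that coordinate, where $m\le n$.

The loss of $w\in S$ is $w_l$ under the cost $e_l$ and $1-w_l$ under the cost $-e_l$. With these costs, a policy is a randomized binary classifier, and the class realizes every labeling of the $m$ points. Apply Fact 2. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4

Write $\alpha=\alpha_k(S)$, which is at least $1$. We remove the instances one at a time, always choosing one whose optimal face has small dimension.

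**Counting flags.** A *flag* of a face $G$ is a chain of faces from a vertex up to $G$, with one face of each dimension. Let $G\subset G'$ be faces whose dimensions differ by $j\le k$. Let $u$ expose $G'$. Let $W$ be the $j$-dimensional space of directions parallel to $G'$ and orthogonal to $G$. Every face between $G$ and $G'$ is exposed by $u+v$ for some small $v\in W$. So there are at most $F_j\le2^{\alpha j}$ such faces.

Choosing the middle face and recursing on both halves shows that there are at most $2^{\alpha j\lceil\log j\rceil}$ maximal chains from $G$ to $G'$. The same perturbation argument shows that a face of dimension at most $\rho$, where $1\le\rho\le k$, has at most $2^{\alpha\rho}$ vertices. Such a face therefore has at most
$$2^{\alpha\rho(1+\lceil\log\rho\rceil)}\tag{7}$$
flags.

**General position.** Write $u_i(\theta)=a_i+\Phi_i\theta$, and choose one witness $\theta$ for each decision tuple. Add $(\tau,\tau^2,\dots,\tau^d)$ to every $a_i$, with $\tau>0$ small. The witnessed decisions become unique optima, so they survive a further small perturbation. We may thus assume that the $a_i$ are generic.

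For $I\subseteq[n]$ and a tuple of faces $G=(G_i)_{i\in I}$, let
$$\mathcal L(G):=\{\theta:u_i(\theta)\text{ is constant on }G_i\text{ for all }i\in I\}.$$
This flat is defined by $\sum_i\dim G_i$ equations with generic right-hand sides. So it is either empty or has codimension $\sum_i\dim G_i$.

Let $\Lambda_I$ be the space of $\theta$ for which $\Phi_i\theta$ is constant on $S$ for all $i\in I$. Translation by $\Lambda_I$ does not change the optimal faces indexed by $I$. Call $G$ *realized* if it is the tuple of optimal faces at some $\theta$. In that case $\theta+\Lambda_I\subseteq\mathcal L(G)$, so
$$\sum_{i\in I}\dim G_i\le k-\dim\Lambda_I .$$
Call a realized tuple *tight* if equality holds.

Every realized $G$ can be enlarged to a tight $G'$ with $G_i\subseteq G_i'$. To see this, let $P$ be the polyhedron of parameters at which all points of each $G_i$ are optimal for $u_i$. Its lineality space is $\Lambda_I$. Take a minimal face $\theta'+\Lambda_I$ of $P$, and let $G'$ be the tuple realized at $\theta'$. Points of $\mathcal L(G')$ near $\theta'$ also realize $G'$, so they lie in $P$. Since $\theta'$ is the midpoint of opposite such points, they lie in the minimal face. Thus $\mathcal L(G')=\theta'+\Lambda_I$, as required.

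**Removing instances.** Let $N(I)$ count the tight tuples on $I$ with a flag chosen in each face. Let $N_m=\max_{|I|=m}N(I)$, so that $N_0=1$. Each witnessed decision tuple consists of the bottom vertices of some such flagged tuple on $[n]$. It suffices to bound $N_n$.

If $n>k$, a tight tuple $G$ has at most $k$ faces of positive dimension. Restrict it to a set $I$ of $k$ indices that includes these. The restriction has the same flat $\mathcal L(G)$, and it is tight because $\Lambda_I\supseteq\Lambda_{[n]}$. That flat is a translate of $\Lambda_{[n]}$, so it determines the other faces. Hence $N_n\le n^kN_k$.

Now let $|I|=m\le k$ and $\rho=\lfloor k/m\rfloor$. Given a flagged tight tuple on $I$, choose $i$ with $\dim G_i\le\rho$. Delete $G_i$, enlarge the rest to a tight tuple on $I\setminus\{i\}$, and extend their flags upward. Since $\Lambda_{I\setminus\{i\}}\supseteq\Lambda_I$, the dimensions grow by at most $\rho$ in total. The original flagged tuple can be recovered from the new one and the following data.

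1. The index $i$, for which there are $m$ choices.
2. The increases in dimension, for which there are at most $\binom{\rho+m-1}{\rho}\le m^\rho$ choices. Truncating the flags then recovers $G_l$ and its flag for each $l\ne i$.
3. The face $G_i$. It is optimal somewhere on $\mathcal L((G_l)_{l\ne i})$, which has dimension $\dim G_i\le\rho$ modulo $\Lambda_I$. So there are at most $F_\rho\le2^{\alpha\rho}$ choices.
4. The flag of $G_i$, whose choices are bounded by (7).

Therefore $N_m\le N_{m-1}2^{O(\alpha(k/m)\log(2k))}$. Multiplying over $m\le\min\{n,k\}$ and using $\sum_{m\le k}1/m\lesssim\log(2k)$ proves the lemma. ∎

### B.2. Proof of Theorem 4

The upper bound follows from Lemma 4 and Fact 1.

For the lower bound, take $j\le k$ with $\log F_j=j\alpha_k(S)$, and a family $a+\Phi\theta$, $\theta\in\mathbb R^j$, with $F_j$ optimal faces. For each such face $G$, fix a parameter $\theta_G$ that exposes it. The oracle returns only vertices, so we identify $G$ from the decisions in several shifted instances. Let $M=j(j+1)+1$, and fix generic $t_1,\dots,t_M\in\mathbb R^j$.

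Let $Q=\Phi^TG\subset\mathbb R^j$ have centroid $z$. The function
$$t\mapsto\sum_{r=1}^M\min_{y\in Q}(t+t_r)^T(y-z)$$
is concave, piecewise linear, and nonpositive, so it has a maximizer $t_G$. By optimality, $z$ is the average of points $y_r\in Q_r$, where $Q_r$ is the face of $Q$ that minimizes $t_G+t_r$. At most $j$ of the $Q_r$ contain an edge. Otherwise $t_G$ would solve $j+1$ equations in $j$ unknowns with generic right-hand sides.

Take $\tau>0$ small enough for all $G$. The decisions
$$v_r(G):=w^*\big(a+\Phi(\theta_G+\tau t_G+\tau t_r)\big)$$
then lie in $G$ and satisfy $\Phi^Tv_r(G)\in Q_r$. Let $\bar v$ be their average. Minkowski's centroid inclusion $z-Q\subseteq j(Q-z)$ gives
$$\Phi^T\bar v-z\ \in\ \frac jM(Q-Q)\ \subseteq\ \frac{j(j+1)}M(Q-z).$$
So $\Phi^T\bar v$ lies in the relative interior of $Q$.

Suppose that $G'$ yields the same $M$ decisions. Then $\bar v$ minimizes $a+\Phi\theta_{G'}$ over $S$. On $G$, this objective equals a constant plus $(\theta_{G'}-\theta_G)^T\Phi^Tw$. A linear function on $Q$ that is minimized at a relative interior point is constant, so $G\subseteq G'$. By symmetry, $G=G'$.

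Hence the $Md$ bits $w_l^*(a+\Phi\theta+\tau\Phi t_r)$ take at least $F_j$ joint values as $\theta$ varies. By Sauer's lemma, some set of at least $\log F_j/\log(Md+1)$ of them takes all possible values.

Use the corresponding pairs $(r,l)$ as features, with prediction $a+\tau\Phi t_r+\Phi\theta$ and costs $\pm e_l$. Take $\lfloor k/j\rfloor$ copies with disjoint features and separate parameters. This linear class has at most $k$ parameters and realizes every labeling of $\gtrsim k\alpha_k(S)/\log(2dk)$ points. Keep at most $n$ of them and apply Fact 2 as in Appendix A.3. ∎
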